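# Self-normalized moderate deviations for isotonic regression with heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study isotonic regression on an equally spaced design, at an interior point where the regression function has a positive derivative. Each average in the max–min formula is normalized by the second moment of the same observations. Suppose that the errors are independent and centered with bounded $p$th moments, $2<p\le3$, and that the mean and variance functions are locally smooth. Then the tail of the resulting statistic is asymptotic to the tail of Chernoff's distribution for $0\le x\le o(n^{(p-2)/(3p+3)})$. This range cannot be enlarged when the error law may depend on $n$. In contrast, under polynomial tails the usual statistic fails at $x$ of order $(\log n)^{1/3}$, even if the variance is known. Uniformly integrable squared errors suffice for the moderate deviation principle on the whole range $o(n^{1/3})$. For i.i.d. symmetric errors, a bound $Ce^{-cx^3}$ holds without any moment. These results treat the derivative as known. In the Cramér-type theorem it can be estimated, with no loss of range when the regression function has four bounded derivatives near the point.

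## 1. Introduction

At a point of positive slope, the isotonic least squares estimator converges at rate $n^{1/3}$ to a multiple of Chernoff's distribution [Brunk (1970)]. Groeneboom (1989) computed this distribution and showed that its tail is roughly $\exp(-2x^3/3)$. Han and Kato (2022) proved Berry–Esseen bounds for the approximation under subexponential errors. Deng, Han and Zhang (2021) obtained a pivotal weak limit by using the length of the block selected by the estimator, on which the variance may also be estimated. Álvarez and Yohai (2012) studied robust isotonic M-estimators, whose target need not be the mean when the errors are skewed.

For sums of independent variables, self-normalization removes the exponential moments from Cramér's theory. Shao (1997) proved the moderate deviation principle for Student's statistic under finite variance, and even less. Shao (1999) and Jing, Shao and Wang (2003) showed that $p\in(2,3]$ moments give a normal approximation with small relative error for $x=o(n^{1/2-1/p})$. Under symmetry, a Gaussian tail bound needs no moments [see Efron (1969)]. Liu, Shao and Wang (2013) extended the relative error result to the maximum of partial sums, and Liu, Shao, Shi and Xu (2026) found the sharp error term. These results concern Gaussian tails and a single normalizer for the whole sample.

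Gao, Xiong and Zhao (2018) connected the two subjects. They stated Cramér-type results for monotone estimators in the range $o(n^{1/30}(\log n)^{-1/10})$. Self-normalization there refers to estimating the constants in the limit law. Their regression result, Corollary 2.3, still requires an exponential moment and a known variance. This suggests a question: can self-normalization remove exponential moments in a cube root problem, as it does for sums?

We show that it can, at an interior point of positive slope, if the normalization is done inside the max–min formula. Under local smoothness conditions, $p$ moments give Chernoff's tail up to $o(n^{(p-2)/(3p+3)})$, which is $o(n^{1/12})$ for $p=3$. This range is optimal for our statistic over triangular arrays of errors. Uniformly integrable squares give the moderate deviation principle, and i.i.d. symmetric errors give an exponential inequality. We know of no earlier results of this kind for a Chernoff limit.

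Three devices come from the theory for sums: truncation, counting large observations through the Cauchy–Schwarz inequality, and linearizing the normalizer in the lower bound. However, that theory deletes a large observation by using that the normalizer is a square root. Ours is a cube root, and one observation can make any single normalized average arbitrarily large. We instead pay for large observations by moving the point of estimation. The remaining bounded walks are inserted into Brownian boundary-crossing probabilities. This is the classical method of upper and lower functions [Khintchine (1933); compare Denisov and Wachtel (2015)], used here with a Harnack inequality that makes the errors relative. No strong approximation is needed.

Section 2 states the results. Section 3 proves them, mostly from two general bounds. Section 4 treats an unknown slope, tests and confidence sets. Section 5 proves the general bounds and the optimality of the range.

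## 2. Main results

### 2.1. The statistic

Let
$$Y_i=\lambda(i/n)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the errors are independent and their laws may depend on $n$. Fix $t\in(0,1)$ and put $k=\lfloor nt\rfloor\ge1$. The letters $u,v$ always denote integers with $1\le u\le k\le v\le n$. If $\bar Y_{uv}$ is the average of $Y_u,\dots,Y_v$, then the isotonic estimator at $k/n$ is
$$\hat\lambda_n=\max_u\min_v\bar Y_{uv}=\min_v\max_u\bar Y_{uv};$$
see Robertson, Wright and Dykstra (1988).

**Assumption (A1).** The function $\lambda:[0,1]\to\mathbb R$ is nondecreasing and differentiable at $t$, with $d=\lambda'(t)>0$.

Under (A1) there is $L\ge1$ such that
$$L^{-1}\le\frac{\lambda(s)-\lambda(t)}{d(s-t)}\le L,\qquad s\ne t.\tag{2.1}$$

When the error variance at $t$ is $\sigma^2$, the usual statistic is
$$T_n^0=\frac{n^{1/3}(\hat\lambda_n-\lambda(t))}{(4d\sigma^2)^{1/3}}.$$
Its limit is $\tau=\operatorname{argmin}_s\{W_s+s^2\}$, where $W$ is a two-sided Brownian motion. The law of $\tau$ is continuous and symmetric, and
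$$1-F_\tau(x)\sim c_\tau x^{-1}\exp\{-\tfrac23x^3+2^{1/3}a_1x\},\qquad x\to\infty.\tag{2.2}$$
Here $c_\tau>0$, and $a_1<0$ is the largest zero of the Airy function [Groeneboom (1989), Corollary 3.4; Hooghiemstra and Lopuhaä (1998), Lemma 2.1].

For $\theta\in\mathbb R$, let $\bar X_{uv}$ and $V_{uv}^2$ be the averages of $Y_i-\theta$ and $(Y_i-\theta)^2$ over $u\le i\le v$. With $0/0=0$, define
$$T_{uv}=\frac{n^{1/3}\bar X_{uv}}{\{4(d\vee|\bar X_{uv}|)V_{uv}^2\}^{1/3}},\qquad 
T_n(\theta,d)=\begin{cases}\max_u\min_vT_{uv},&\hat\lambda_n\ge\theta,\\ \min_v\max_uT_{uv},&\hat\lambda_n<\theta.\end{cases}$$
We write $T_n=T_n(\lambda(t),d)$. This statistic involves no variance and no bandwidth. It has the sign of $\hat\lambda_n-\lambda(t)$, and $|T_n|^3\le n/4$.

The maximum with $|\bar X_{uv}|$ accounts for the finite length of the design. Without it, a single observation much larger than $nx^3$ could push the statistic above $x$.

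### 2.2. Moderate deviations and an exponential inequality

**Assumption (A2).** The errors are centered, and their squares are uniformly integrable over all $i$ and $n$. Moreover, $E\varepsilon_i^2=\sigma^2(i/n)$ for a function $\sigma^2(\cdot)$ that is continuous and positive at $t$.

**Assumption (A3).** For some $p\in(2,3]$, $\sup_{i,n}E|\varepsilon_i|^p<\infty$. As $s\to t$,
$$\lambda(s)=\lambda(t)+d(s-t)+O((s-t)^2),\qquad \sigma^2(s)=\sigma^2(t)+O(|s-t|).$$

**Theorem 2.1.** *Assume (A1)–(A3), and let $b_n=o(n^{(p-2)/(3p+3)})$. Then, uniformly for $0\le x\le b_n$,*
$$\frac{P(\pm T_n>x)}{1-F_\tau(x)}\to1.\tag{2.3}$$

The next result covers i.i.d. centered errors with any fixed law of finite positive variance.

**Theorem 2.2.** *Assume (A1) and (A2). Then $T_n\to\tau$ in distribution. If $x_n\to\infty$ and $x_n=o(n^{1/3})$, then*
$$x_n^{-3}\log P(\pm T_n>x_n)\to-\tfrac23.$$

**Theorem 2.3.** *Assume (A1), and let the errors be i.i.d. with an arbitrary law symmetric about zero. There are $C,c>0$, depending only on $t$ and $L$, such that for all $n\ge 1/t$ and $x\ge0$,*
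$$P(|T_n|>x)\le Ce^{-cx^3}.$$

By Theorem 2.2, the power $x^3$ cannot be improved.

### 2.3. Optimality

**Proposition 2.1.** (i) *Let $\lambda(s)=s$, $p\in(2,3]$ and $x_n=c_0n^{(p-2)/(3p+3)}$, with $c_0>0$ sufficiently small. There are errors satisfying (A2) and (A3), i.i.d. with variance one for each $n$, such that*
$$\liminf_{n\to\infty}\frac{P(T_n>x_n)}{1-F_\tau(x_n)}\ge2.$$

(ii) *Assume (A1). Let the errors be i.i.d. with a fixed centered law of variance $\sigma^2<\infty$. Suppose that $P(\varepsilon_1>z)\ge z^{-q}$ for some $q>0$ and all large $z$. Then, for $x_n=(q\log n)^{1/3}$,*
$$\frac{P(T_n^0>x_n)}{1-F_\tau(x_n)}\to\infty.$$

## 3. Proofs of the main results

Reversing the order of the observations and changing their signs exchanges the two tails. Our arguments are unaffected by this, because they use only $|k-nt|\le1$ and not the direction of rounding. We therefore treat the upper tail.

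For $\sigma>0$, put
$$N=(n\sigma/d)^{2/3},\qquad s_i=\frac{i-k}N,\qquad Z_i=\frac{Y_i-\lambda(t)}{\sigma\sqrt N}=\mu_i+\zeta_i,\qquad\zeta_i=\frac{\varepsilon_i}{\sigma\sqrt N}.$$
Unless stated otherwise, $\sigma=\sigma(t)$. By (2.1), $\mu_i$ equals $(i-nt)/N^2$ times a factor in $[L^{-1},L]$. Let
$$\ell_{uv}=\frac{v-u+1}N,\qquad S_{uv}=\sum_{i=u}^vZ_i,\qquad Q_{uv}=\sum_{i=u}^vZ_i^2,$$
and define $S^\circ_{uv},Q^\circ_{uv}$ in the same way from the $\zeta_i$.

For $x>0$, set $y=4^{1/3}x$. Direct substitution shows that $A=\{T_n>x\}$ occurs if and only if there is a $u$, called a *witness*, such that for every $v$,
$$S_{uv}>y\,\ell_{uv}^{2/3}Q_{uv}^{1/3}\qquad\text{and}\qquad S_{uv}^2>y^3\,\frac{N\ell_{uv}}n\,Q_{uv}.\tag{3.1}$$

Write $\pi(y)=1-F_\tau(x)$. The minimizer of $W_s+s^2/2-ys$ is distributed as $y+4^{1/3}\tau$. Hence, for independent Brownian motions $W,W'$,
$$\pi(y)=P\Big(\sup_{s\ge0}\{W_s-s^2/2-ys\}>\sup_{s\ge0}\{W'_s-s^2/2+ys\}\Big).\tag{3.2}$$

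The approximation error will be measured by $\Delta(K)=\sum_{|s_i|\le5Ky}e_i$, where
$$e_i=y\Big|EZ_i-\frac{s_i}N\Big|+y^2\Big|EZ_i^2-\frac1N\Big|+E\big[(yZ_i)^2\wedge|yZ_i|^3\big]+\frac{y^3}{N^{3/2}}.$$
Consider sequences $y=y_n$ with
$$\inf_ny_n>0,\qquad y_n=o(n^{1/3}).\tag{3.3}$$
For fixed $K$, the indices in $\Delta(K)$ satisfy $|i/n-t|=O(y/\sqrt N)=o(1)$. Under (A1) and (A2), therefore,
$$\max_{|s_i|\le5Ky}e_i=o(y^2/N),\qquad\Delta(K)=o(y^3).\tag{3.4}$$
If (A3) also holds, then $e_i=O((y/\sqrt N)^p)$, and so
$$\Delta(K)=O\big(y^{p+1}n^{-(p-2)/3}\big).\tag{3.5}$$

The following two bounds are proved in Section 5.

**Theorem 3.1.** *Assume (A1), (A2) and (3.3). For every $\epsilon>0$ there are $K$ and $C$ such that, for large $n$,*
$$P(A)\le(1+\epsilon)e^{C\Delta(K)}\pi(y).$$

**Theorem 3.2.** *Assume (A1), (A2) and (3.3).*

(i) *If $\Delta(K)\to0$ for every $K$, then $\liminf P(A)/\pi(y)\ge1$.*

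(ii) *If $y\to\infty$, then $\liminf y^{-3}\log P(A)\ge-1/6$.*

**Proof of Theorems 2.1 and 2.2.** For fixed $x>0$, (3.4) gives $\Delta(K)\to0$. Thus $P(\pm T_n>x)\to1-F_\tau(x)$, which proves weak convergence. The logarithmic limit follows from Theorems 3.1 and 3.2(ii), together with (3.4) and (2.2).

Since $F_\tau$ is continuous, weak convergence gives (2.3) uniformly on $[0,1]$. Along any sequence $x_n\in[1,b_n]$, (3.5) gives $\Delta(K)\to0$, so Theorems 3.1 and 3.2(i) apply. ∎

The next lemma is deterministic and holds for every $N>0$. Given a witness $u$, call $v$ *high* if $S^\circ_{uv}\ge\ell_{uv}^2/(4L)$.

**Lemma 3.1.** *Assume (A1). There are $C,c>0$, depending only on $t$ and $L$, such that the following hold for $n\ge C$ and every witness $u$.*

(i) *If $k-u\ge C$, then $k$ is high.*

(ii) *If $v$ is not high, then $v-u+1\ge cy^3$ and $Q_{uv}\vee Q^\circ_{uv}\le C\ell_{uv}^4/y^3$.*

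(iii) *If $v$ is the last high index, then $S^\circ_{uv}\ge c(y^3Q^\circ_{uv})^{1/2}$.*

**Proof.** Put $j=v-u+1$ and omit the subscripts $uv$. Since $|\mu_i|\le L\ell/N$ on $[u,v]$,
$$|S-S^\circ|\le L\ell^2,\qquad Q^\circ\le2Q+2L^2\ell^4/j,\qquad S^2\le jQ.\tag{3.6}$$

(i) For $v=k$ and large $j$,
$$\sum_{i=u}^k\mu_i\le\frac{L-(j-1)(j-2)/(2L)}{N^2}\le-\frac{\ell^2}{4L}.$$
The claim follows because $S>0$.

(ii) Here $0<S\le(L+1)\ell^2$. The first inequality of (3.1) gives $Q\le C\ell^4/y^3$ and $j\ge S^2/Q\ge y^3\ell^2/S\ge cy^3$. Now use (3.6).

(iii) If $v<n$, apply (ii) to $v+1$. If $v=n$, the second inequality of (3.1) gives $j\ge S^2/Q\ge cy^3$. By (3.6), $y^3Q^\circ\le C(S^2+\ell^4)\le C'(S^\circ)^2$. ∎

**Proof of Theorem 2.3.** Choose $\sigma$ so that $N=1$. Since $|T_n|^3\le n/4$, we may assume that $y$, and hence $n$, exceeds a large constant. By Lemma 3.1(i) and (ii), every witness $u$ then has a high index. Let $v$ be the last one.

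We condition on the $|\zeta_i|$ and use Hoeffding's maximal inequality. It says that a walk with independent fair signs and total squared step length $q$ reaches $z>0$ with probability at most $e^{-z^2/(2q)}$.

*Case $v=n$.* Let $D$ be the number of intervals $(2^a,2^{a+1}]$, $a\in\mathbb Z$, visited by $Q^\circ_{un}$ as $u$ runs from $k$ down to $1$. By Lemma 3.1(iii), this case has probability at most $e^{-cy^3}ED$.

Each doubling of $Q^\circ_{un}$ contributes at least $1/2$ to $\sum_{u<k}\zeta_u^2/Q^\circ_{un}$. By exchangeability,
$$ED\le2+4\sum_{u<k}E\frac{\zeta_u^2}{Q^\circ_{un}}\le2+4\sum_{u<k}\frac1{n-u+1}\le C.$$

*Case $v<n$.* Extend $(\zeta_i)$ to an infinite i.i.d. sequence. With $C$ from Lemma 3.1, define for $j\ge0$
$$a_j=\frac{C(3\cdot2^j)^4}{y^3},\qquad G_j=\sum_{2^j<i-k\le2^{j+1}}\zeta_i^2,\qquad p_j=P(G_j>a_j),\qquad\phi_j=E\Big[\frac{G_j}{a_j}\wedge1\Big].$$
Let $J$ be the largest $j$ with $k+2^{j+1}\le n$.

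Suppose that $2^{j-1}<\ell_{uv}\le2^j$. No index after $v$ is high, so Lemma 3.1(ii) gives $G_i\le a_i$ for $j\le i\le J$. Also,
$$S^\circ_{uv}\ge c(y^3a_j)^{1/2},\qquad Q^\circ_{uv}\le a_j.$$
Let $B_j$ be the event that some interval containing $k$, with at most $2^j$ indices, satisfies these two inequalities. It is independent of $(G_i)_{i\ge j}$.

Split the interval at $k$, and stop each of the two walks before its sum of squares exceeds $a_j$. This gives
$$P(B_j)\le2E\exp\Big\{-\frac{cy^3}{(G_j/a_j)\wedge1}\Big\}\le Ce^{-cy^3/2}\phi_j.$$
Only a bounded number of the possible $j$ exceed $J$. It remains to show that
$$\sum_{j=0}^J\phi_j\prod_{i=j}^J(1-p_i)\le C.\tag{3.7}$$

The variable $G_{j+1}$ is distributed as a sum of two copies of $G_j$, and $a_{j+1}=16a_j$. Hence $\phi_{j+1}\le\phi_j/8+2p_j$, and
$$\phi_j\le8^{-j}+2\sum_{r=1}^j8^{1-r}p_{j-r}.$$
The sum $\sum_{j=r}^Jp_{j-r}\prod_{i=j}^J(1-p_i)$ is the expected number of $j$ such that $G_{j-r}>a_{j-r}$ and $G_i\le a_i$ for $j\le i\le J$. Every such $j$ is among the $r$ indices following the last exceedance. So this sum is at most $r$, and (3.7) follows. ∎

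**Proof of Proposition 2.1(ii).** We have $T_n^0>x$ if $S_{kv}>y\ell_{kv}$ for all $v$. For large $n$, $\sum_{i=k}^v\mu_i\ge\ell_{kv}^2/(4L)-1$. By Kolmogorov's inequality on dyadic ranges, with probability at least $1/2$,
$$\sum_{k<i\le v}\zeta_i\ge-C-\ell_{kv}^2/(8L)\qquad\text{for all }v.$$
For $y\ge1$ it then suffices that $\zeta_k>C'y^2$. Thus
$$P(T_n^0>x_n)\ge\tfrac12P(\varepsilon_k>C''x_n^2n^{1/3})\ge n^{-q/3-o(1)}.$$
By (2.2), $1-F_\tau(x_n)\le n^{-2q/3}$ for large $n$. ∎

Part (i) is proved in Section 5.6.

## 4. Applications

### 4.1. Estimating the slope

Suppose that $\lambda$ has a bounded $r$th derivative near $t$, for an integer $r\ge2$. We use the median-of-means construction of Nemirovsky and Yudin (1983).

Given $b_n\to\infty$, put $J=\lceil b_n^3\rceil$ and $h_n=(J/n)^{1/(2r+1)}$. Split $\{i:|i/n-t|\le h_n\}$ into its residue classes modulo $J$. On each class, fit a polynomial of degree $r-1$ by least squares and record its derivative at $t$. Let $\hat d_n$ be the larger of $1/n$ and a median of these $J$ numbers.

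**Theorem 4.1.** *Assume (A1)–(A3) and the smoothness above. If $b_n\to\infty$ and*
$$b_n=o\big(n^{(p-2)/(3p+3)}\wedge n^{(r-1)/(9r)}\big),$$
*then (2.3) holds for $T_n(\lambda(t),\hat d_n)$, uniformly for $0\le x\le b_n$.*

For $p=3$, this range is $o(n^{1/18})$ when $r=2$ and $o(n^{1/12})$ when $r=4$.

**Proof.** Each class has asymptotically $2nh_n/J\to\infty$ equally spaced points. Its estimate has bias $O(h_n^{r-1})$ and variance $O(J/(nh_n^3))=O(h_n^{2r-2})$. For large $C$, its error therefore exceeds $Ch_n^{r-1}$ with probability at most $e^{-2}/4$. By independence,
$$P(|\hat d_n-d|>Ch_n^{r-1})\le2^J(e^{-2}/4)^{J/2}=e^{-J}=o(1-F_\tau(b_n)).$$

The condition on $b_n$ gives $h_n^{r-1}=o(b_n^{-3})$. Outside the exceptional event, replacing $d$ by $\hat d_n$ thus multiplies every $T_{uv}$ by $1+o(b_n^{-3})$, uniformly. By (2.2) and continuity, multiplying $x\in[0,b_n]$ by such a factor multiplies $1-F_\tau(x)$ by $1+o(1)$. Now apply Theorem 2.1. ∎

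### 4.2. Hypothesis testing and pointwise confidence sets

Let $P(\tau>\tau_{\alpha/2})=\alpha/2$. Reject $H_0:\lambda(t)=\theta$ when
$$|T_n(\theta,\hat d_n)|>\tau_{\alpha/2}.$$
Under the conditions of Theorem 4.1, the size is $\alpha(1+o(1))$, uniformly for $e^{-b_n^3/2}\le\alpha<1$. The set of accepted $\theta$ has the same probability of missing $\lambda(t)$. With three moments and four derivatives, this covers all levels with $\log(1/\alpha)=o(n^{1/4})$.

The test is consistent at all these levels. If $\theta<\lambda(t)$, choose $s\in(0,t)$ with $\lambda(s)>\theta$, and put $u=\lceil ns\rceil$. The inequalities of Kolmogorov and Markov give
$$\min_v\bar X_{uv}\ge\lambda(s)-\theta-o_P(1),\qquad\max_vV_{uv}^2=O_P(1).$$
So the statistic is of order $n^{1/3}$. The case $\theta>\lambda(t)$ is symmetric.

### 4.3. Conclusions

Normalizing each average by its own observations gives isotonic regression analogues of the three basic tail results for Student's statistic. We claim no exponential bound for the type II error and no optimality for the range in Theorem 4.1 when $r<4$. Finite-sample performance has not been examined.

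## 5. Proofs of Theorems 3.1 and 3.2

Section 5.1 confines the witness to a window and bounds the sum of squares there. Section 5.2 compares walks having small increments with Brownian motion. Section 5.3 removes the large observations, and Sections 5.4–5.6 finish the proofs.

Throughout, (A1), (A2) and (3.3) hold and $n$ is large. In particular, $y^2/N\to0$ and, by (2.2), $\pi(y)\ge e^{-Cy^3}$.

### 5.1. Localization

**Lemma 5.1.** *Let $\epsilon>0$. For all sufficiently large $K$, there is an event $B$ with $P(B)\le\epsilon\pi(y)$ and the following property. On $A\setminus B$, every witness $u$ satisfies*
$$\ell_{uk}<Ky,\qquad\text{and}\qquad Q_{uv}\le C\ell_{uv}^4/y^3\quad\text{whenever }\ell_{uv}\ge Ky.$$

**Proof.** Constants in this proof do not depend on $K$. Let $B$ be the event that some pair $u,v$ with $\ell_{uv}\ge Ky$ satisfies
$$S^\circ_{uv}\ge c_1\max\{\ell_{uv}^2,(y^3Q^\circ_{uv})^{1/2}\}.$$
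For small $c_1$, Lemma 3.1(iii) shows that outside $B$ a witness has no high index with $\ell_{uv}\ge Ky$. Parts (i) and (ii) of that lemma give the stated properties.

To bound $P(B)$, consider pairs with $r\le\ell_{uv}<2r$, where $r=2^jKy$ and $j\ge0$. Let $\nu_r$ count the indices with $|s_i|<2r$ and $|\zeta_i|>r/y^2$. Since $E\zeta_i^2\le C/N$, we have $E\nu_r\le Cy^4/r$. The Chernoff bound for independent indicators gives
$$P(\nu_r\ge c_1^2y^3/4)\le(Cy/r)^{c_1^2y^3/4}.$$

On the complement, these indices contribute at most $(\nu_rQ^\circ_{uv})^{1/2}\le S^\circ_{uv}/2$. So the truncated variables $\zeta_i1\{|\zeta_i|\le r/y^2\}$ have sum at least $c_1r^2/2$ over $[u,v]$. The absolute values of their means add up to at most $Cy^2\le c_1r^2/4$, and their variances add up to at most $Cr$. Bernstein's maximal inequality, applied on each side of $k$, bounds the probability of this by
$$2\exp\{-cr^4/(r+r^3/y^2)\}\le2e^{-c'ry^2}.$$
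Summing over $j$ gives $P(B)\le C(C/K)^{cy^3}$, which is at most $\epsilon\pi(y)$ for large $K$. ∎

### 5.2. A comparison with Brownian motion

Fix $K\ge2$ and $0<\eta\le1/(6K)$. Put
$$\delta=4\eta/y,\qquad\Lambda=3Ky,\qquad\rho=e^{-K^3y^3/16}.$$
Let $m$ be an integer with $h:=m/N\in[2Ky,(2K+1)y]$. From now on, $C$ may depend on $K$ and $\eta$, but not on $n$.

Consider an adapted walk $\Sigma_j=\xi_1+\dots+\xi_j$, $0\le j\le m$, and write $E_{j-1}$ for conditional expectation given its past. Call the walk *admissible with error $\mathcal E$* if $|\xi_j|\le\eta/y$ and
$$y|E_{j-1}\xi_j|+y^2|E_{j-1}\xi_j^2-1/N|+y^3E_{j-1}|\xi_j|^3+y^3N^{-3/2}\le\chi_j\tag{5.1}$$
for deterministic numbers with $\max_j\chi_j\to0$ and $\sum_j\chi_j\le\mathcal E$. For such a walk, Taylor's formula gives
$$Ee^{b\Sigma_m}\le e^{b^2h/2+C\mathcal E},\qquad|b|\le h.\tag{5.2}$$

Define $g_\pm(s)=s^2/2\pm ys$ on $[0,h]$, and continue each function by its tangent at $h$. Let $g$ be either one. It is convex, with $|g'|\le\Lambda$, $g(h)\ge h^2/4$ and $g'(h)\ge h/2$. Put
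$$U(s,z)=P\big(W_r<z+g(s+r)-g(s)\text{ for all }r\ge0\big),\qquad\bar U=1-U.$$
The function $U$ vanishes for $z\le0$. It is nondecreasing in $z$ and, by convexity of $g$, in $s$.

A Brownian motion with drift $-b<0$ reaches $a\ge0$ with probability $e^{-2ab}$. Together with the strong Markov property, this gives, for $z\in\mathbb R$ and $a\ge0$,
$$\bar U(s,z)\le e^{2\Lambda a}\bar U(s,z+a),\qquad\bar U(h,z)\le e^{-hz/4}.\tag{5.3}$$
In particular, $U$ is continuous in $z$.

For $H=U$ and for $H=\bar U$ we have the Harnack inequality
$$H(s',z')\le CH(s,z)\qquad\text{if }z\ge\delta,\quad|z'-z|\le1/y,\quad0\le s'-s\le y^{-2}.\tag{5.4}$$
For $\bar U$, this follows from monotonicity and (5.3). For $U$, consider a Brownian motion with drift $-\Lambda$, started at zero. Let $c$ be the probability that it stays above $-\delta$ for time $y^{-2}$ and ends above $1/y$. By scaling, $c>0$ depends only on $K$ and $\eta$. The Markov property gives
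$$U(s,z)\ge c\,U(s+y^{-2},z+1/y)\ge c\,U(s',z').$$
When $z\ge1/y$, the same argument gives a constant $C_K$ in (5.4) that depends on $K$ alone.

We also need that, for fixed $K$ and uniformly in $n$,
$$\omega:=\sup_{s\ge0}\frac{U(s,\delta)}{U(s,1/y)}\to0\qquad\text{as }\eta\to0.\tag{5.5}$$
To see this, stop when the distance to the boundary leaves $(0,1/y)$ or when time $y^{-2}$ has elapsed. Then
$$U(s,\delta)\le\omega_0U(s+y^{-2},1/y)\le C_K\omega_0U(s,1/y).$$
Here $\omega_0$ is the probability that a Brownian motion with drift $3K$, started at $4\eta$, reaches level $1$ or time $1$ before it hits zero. This probability tends to zero with $\eta$.

**Lemma 5.2.** *For an admissible walk and $z\ge0$, put $D_j=z+\delta+g(j/N)-\Sigma_j$. Let $\kappa$ be the first $j$ with $D_j<\delta$, or $m$ if there is none. Then, for $H\in\{U,\bar U\}$ and $a\ge0$,*
$$e^{-C\mathcal E}\le\frac{EH(\kappa/N,D_\kappa+a)}{H(0,z+\delta+a)}\le e^{C\mathcal E}.$$

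**Proof.** Fix $s\ge0$ and $z_0\ge\delta$, and set
$$f(r,w)=H\big(s+r,\,z_0+g(s+r)-g(s)-w\big).$$
On the rectangle $0\le r\le2(\eta/y)^2$, $|w|\le2\eta/y$, the second argument of $H$ is within $3\eta/y$ of $z_0$, so it is positive. By the strong Markov property, $f(r,W_r)$ is a bounded martingale until it leaves the rectangle. Hence $f$ is smooth inside and solves $f_r+f_{ww}/2=0$. By (5.4), $f\le Cf(0,0)$ on the rectangle.

The interior derivative estimates for the heat equation [Evans (2010), Section 2.3.3] now give
$$|\partial_r^\alpha\partial_w^\beta f|\le Cy^{2\alpha+\beta}f(0,0),\qquad2\alpha+\beta\le4,$$
for $0\le r\le(\eta/y)^2$ and $|w|\le\eta/y$. This region contains $(1/N,\xi_j)$. By Taylor's formula at $(0,0)$,
$$f(1/N,\xi_j)=f+f_w\xi_j+\tfrac12f_{ww}\Big(\xi_j^2-\frac1N\Big)+f\cdot O\Big(y^3|\xi_j|^3+\frac{y^3|\xi_j|}N+\frac{y^4}{N^2}\Big).$$
Since $|\xi_j|/N\le|\xi_j|^3+N^{-3/2}$, (5.1) gives $E_{j-1}f(1/N,\xi_j)=f(0,0)e^{O(\chi_j)}$.

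Apply this on $\{\kappa\ge j\}$ with $s=(j-1)/N$ and $z_0=D_{j-1}+a$, and iterate. ∎

For two walks $\Sigma$ and $\Sigma'$, define
$$M_+=\max_{0\le j\le m}\{\Sigma_j-g_+(j/N)\},\qquad M_-=\max_{0\le j\le m}\{\Sigma'_j-g_-(j/N)\}.$$

**Proposition 5.1.** *Let $\epsilon\in(0,1)$. Take $K$ sufficiently large, and then $\eta$ sufficiently small. There are $C,c>0$ such that, for independent admissible walks with error $\mathcal E$:*

(i) *$P(M_+-M_-\ge-a)\le(1+\epsilon)e^{C\mathcal E+2\Lambda a}\pi(y)$ for every $a\ge0$;*

(ii) *if $\mathcal E\le c$, then $P(M_+>M_-,\ \Sigma'_m\le h^2/8)\ge(1-\epsilon)\pi(y)$.*

**Proof.** Let $M$ be either maximum, and use the notation of Lemma 5.2. For $z\ge0$, we have $\{M>z\}=\{D_\kappa<\delta\}$. On this event $D_\kappa>0$, because one step changes $D$ by less than $\delta$. Hence, on $\{M>z\}$,
$$\bar U(\kappa/N,D_\kappa)\ge e^{-2\Lambda\delta},\qquad U(\kappa/N,D_\kappa)\le\omega\,U(\kappa/N,D_\kappa+1/y).$$
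On $\{M\le z\}$ we have $\kappa=m$. By (5.2) and (5.3),
$$E\bar U(h,D_m)\le e^{-hg(h)/4}Ee^{h\Sigma_m/4}\le e^{C\mathcal E-h^3/32}\le e^{C\mathcal E}\rho.\tag{5.6}$$

Put $\gamma=e^{C\mathcal E+2\Lambda\delta}$, and split the expectations in Lemma 5.2 over these two events. With (5.3), this yields
$$\gamma^{-1}\bar U(0,z)-\gamma\rho\le P(M>z)\le\gamma\bar U(0,z),\tag{5.7}$$
$$\gamma^{-1}U(0,z)-\omega\gamma U(0,z+2/y)\le P(M\le z)\le\gamma\{U(0,z+\delta)+\rho\}.\tag{5.8}$$
Both statements are trivial for $z<0$. By continuity, they also hold for $P(M\ge z)$ and $P(M<z)$, respectively.

Let $M_\pm^*$ be distributed as $\sup_{s\ge0}\{W_s-g_\pm(s)\}$, independently of each other and of the walks. Put $\pi^*=P(M_+^*>M_-^*)$. These suprema agree with those in (3.2) unless a Brownian motion exceeds $g_\pm$ after time $h$. The computation (5.6) for Brownian motion therefore gives $|\pi^*-\pi(y)|\le2\rho$.

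Integrating (5.7) for $M_+$ against the law of $M_-^*$ gives, for $a\ge0$,
$$P(M_++a>M_-^*)\le\gamma e^{2\Lambda a}\pi^*,\qquad P(M_+>M_-^*)\ge\gamma^{-1}\pi^*-\gamma\rho.$$
Next integrate (5.8) for $M_-$ against the law of $M_+$. We obtain
$$P(M_-\le M_++a)\le\gamma^2e^{2\Lambda(a+\delta)}\pi^*+\gamma\rho,$$
$$P(M_-<M_+)\ge(\gamma^{-2}-\omega\gamma^2e^{12K})\pi^*-\rho.$$
Also, (5.2) with $b=h/8$ gives $P(\Sigma'_m>h^2/8)\le e^{C\mathcal E}\rho$.

Choose $K$ so that $\rho/\pi(y)$ is small. Then choose $\eta$ so that $\Lambda\delta=12K\eta$ and $\omega e^{12K}$ are small, using (5.5). Both assertions follow. ∎

### 5.3. Removing the large observations

Take $m=\lceil2KyN\rceil$ and write $\Delta=\Delta(K)$. Call an index with $|i-k|\le2m$ *large* if $|Z_i|>\eta/(2y)$. Let $\nu$ be the number of large indices, and let $\mathcal G$ be generated by their positions and values.

Put $\tilde Z_i=Z_i$ if $i$ is not large. Otherwise, draw $\tilde Z_i$ afresh from the law of $Z_i$ given $|Z_i|\le\eta/(2y)$. The $\tilde Z_i$ are independent, have these conditional laws, and are independent of $\mathcal G$.

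By the definition of $e_i$,
$$E\big[1+y|Z_i|+y^2Z_i^2;\ i\text{ large}\big]\le Ce_i,\tag{5.9}$$
and consequently
$$y|E\tilde Z_i-s_i/N|+y^2|E\tilde Z_i^2-1/N|+y^3E|\tilde Z_i|^3\le Ce_i.\tag{5.10}$$

Set $\xi_i=\tilde Z_i-s_i/N$. For an integer *origin* $o\in[k,k+yN]$, define
$$\Sigma_j=\sum_{i=o-j+1}^o\xi_i,\qquad\Sigma'_j=-\sum_{i=o+1}^{o+j}\xi_i,\qquad0\le j\le m.$$
By (5.10) and (3.4), these independent walks are admissible with error $C\Delta$. Denote their maxima by $M^o_\pm$. For $j=o-u+1$ and $j'=v-o$ in $[0,m]$,
$$\sum_{i=u}^v\Big(\xi_i+\frac{s_i-s_o-y}N\Big)=\{\Sigma_j-g_+(j/N)\}-\{\Sigma'_{j'}-g_-(j'/N)\}+\frac{j+j'}{2N^2}.\tag{5.11}$$

The possible shortfall of the sum of squares is measured by
$$\Gamma^o=\max_{0\le j\le m}\sum_{i=o-j+1}^o\Big(\frac1N-\tilde Z_i^2\Big)+\max_{0\le j\le m}\sum_{i=o+1}^{o+j}\Big(\frac1N-\tilde Z_i^2\Big).$$

**Lemma 5.3.** *There are a constant $C_1$ and a $\mathcal G$-measurable set of at most $\nu+1$ origins such that, on $A\setminus B$, one of these origins satisfies*
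$$M^o_+-M^o_-\ge-y\Gamma^o-C_1\nu/y-m/N^2.$$

**Proof.** Let $u$ be a witness. For $k\le v\le k+2m$, let $q(v)$ be the sum of $Z_i^2$ over the large indices in $[u,v]$. By Lemma 5.1, $\ell_{uv}\le6Ky$ and $q(v)\le Q_{u,k+2m}\le C_2y$.

Choose a constant $R\ge C_2$ with $(1+R)^{1/3}-1\ge12K$, and put $c_R=\{(1+R)^{1/3}-1\}/R$. Let $o$ be the largest $v\in[k,k+2m]$ with $q(v)\ge Rs_v$. Then $s_o\le y$, so $o$ is an origin.

The index $o$ depends on $u$ only through the set of large indices in $[u,k]$. Given $\mathcal G$, it therefore has at most $\nu+1$ possible values. Moreover,
$$Rs_o\le q(v)\le R\ell_{uv},\qquad o\le v\le o+m.\tag{5.12}$$
The upper bound holds for $v>o$ by maximality. For $v=o$, use $q(o)\le q(o+1)<Rs_{o+1}\le R\ell_{uo}$.

We need an elementary inequality. If $\ell>0$, $Q,z\ge0$, $0\le q\le R\ell$ and $Q\ge\ell+q-z$, then
$$\ell^{2/3}Q^{1/3}\ge\ell+c_Rq-z.\tag{5.13}$$
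For $q\le z$, this follows from $\ell^{2/3}Q^{1/3}\ge\ell\wedge Q$. For $q>z$, use concavity of $(1+w)^{1/3}$ on $[0,R]$. In both cases we also use $c_R\le1$.

Now let $o\le v\le o+m$, and note that $o-u+1\le(K+1)yN\le m$. We have
$$Q_{uv}\ge\ell_{uv}+q(v)-\Gamma^o-\nu/y^2$$
and
$$S_{uv}-\sum_{i=u}^v\tilde Z_i\le\sqrt{\nu q(v)}+\frac\nu y\le\frac{c_R}2\,yq(v)+\frac{C\nu}y.$$
Combine these bounds with the first inequality of (3.1) and with (5.13). This gives
$$\sum_{i=u}^v\tilde Z_i>y\ell_{uv}+\frac{c_R}2\,yq(v)-y\Gamma^o-\frac{C_1\nu}y.$$
By (5.12), $c_Ryq(v)/2\ge6Kys_o\ge s_o\ell_{uv}$. So the left side of (5.11) exceeds $-y\Gamma^o-C_1\nu/y$ for every such $v$. The lemma follows. ∎

### 5.4. Proof of Theorem 3.1

Choose $K$ and $\eta$ as in Lemma 5.1 and Proposition 5.1, with also $e^{6K\eta}\le1+\epsilon$. Fix an origin and omit it from the notation. We claim that, for every constant $b>0$ and all $a,z\ge0$,
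$$P(M_+-M_-\ge-a,\ y^2\Gamma>z)\le4e^{C\Delta-bz/2+2\Lambda a}\pi(y),\tag{5.14}$$
where $C$ may depend on $b$.

On the event in (5.14), one of the two maxima in $\Gamma$ exceeds $z/(2y^2)$. Read the variables on that side outward from the origin. Until the partial sum first exceeds $z/(2y^2)$, tilt the law of each $\tilde Z_i$ by the normalized version of the weight
$$\psi_i=\exp\{by^2(1/N-\tilde Z_i^2)\}.$$
Call the resulting measure $P^*$.

By (5.10), $E\psi_i=1+O(e_i)$. Thus $dP^*/dP\ge e^{bz/2-C\Delta}$ when the threshold is crossed. Furthermore, $|\psi_i-1|\le Cy^2(\tilde Z_i^2+1/N)$, so the tilt changes each term of (5.1) by $O(e_i)$. Under $P^*$, the walks are therefore still independent and admissible with error $C\Delta$. Proposition 5.1(i), used once for each side, proves (5.14).

Split according to $y^2\Gamma\le\eta$ or $j\eta<y^2\Gamma\le(j+1)\eta$, $j\ge1$. Then
$$P(M_+-M_-\ge-y\Gamma-a)\le e^{C\Delta+2\Lambda a+6K\eta}\Big\{1+\epsilon+4\sum_{j\ge1}e^{(6K-b/2)\eta j}\Big\}\pi(y).$$
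For large $b$, the right side is at most $(1+\epsilon)^3e^{C\Delta+2\Lambda a}\pi(y)$.

Apply this conditionally on $\mathcal G$ to each origin of Lemma 5.3, with $a=C_1\nu/y+m/N^2$. Since $\Lambda m/N^2\to0$,
$$P(A)\le\epsilon\pi(y)+(1+\epsilon)^4e^{C\Delta}\,E\big[(\nu+1)e^{6KC_1\nu}\big]\,\pi(y).$$
Finally, $\nu$ is a sum of independent indicators, and $E\nu\le C\Delta$ by (5.9). The expectation is therefore at most $e^{C'\Delta}$. Since $\epsilon$ was arbitrary, the theorem follows. ∎

### 5.5. Proof of Theorem 3.2

Put
$$Z_i^\flat=Z_i-\frac y3Z_i^2-\frac{2y}{3N}.$$
If $\sum_{i=u}^vZ_i^\flat>0$, that is, if $S>y(2\ell+Q)/3$, then both inequalities in (3.1) hold. The first follows from the inequality of arithmetic and geometric means. When $S\le\ell n/N$, the second follows from the first. Otherwise $S^2>(\ell n/N)\,yQ/3$, which suffices because $(n/N)^2\ge3y^2$.

Take the origin $o=k$, and build $\Sigma,\Sigma',M_\pm$ from the variables
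$$\xi_i^\flat=\xi_i-\frac y3\Big(\tilde Z_i^2-\frac1N\Big).$$
By (5.10), these walks are again admissible with error $C\Delta$. If $i$ is not large, then $Z_i^\flat=\xi_i^\flat+(s_i-y)/N$.

Consider the independent events
$$A_1=\{M_+>M_-,\ \Sigma'_m\le h^2/8\},\qquad A_2=\{\text{no index in }(k-m,k+m]\text{ is large}\},$$
$$A_3=\Big\{\sum_{k+m<i\le v}Z_i^\flat\ge-h^2/8\text{ for all }v>k+m\Big\}.$$
On $A_1$, the maximum $M_+$ is positive, so it is attained at some $j\ge1$. Put $u=k-j+1$. On $A_1\cap A_2$, identity (5.11) shows that $\sum_{i=u}^vZ_i^\flat>0$ for $k\le v\le k+m$. It also shows that this sum exceeds $g_-(h)-h^2/8\ge h^2/8$ at $v=k+m$. Hence
$$P(A)\ge P(A_1)P(A_2)P(A_3).\tag{5.15}$$

By (5.9), $P(A_2)\ge e^{-C\Delta}$. To treat $A_3$, take $K\ge2L$. For $v>k+m$,
$$\sum_{k+m<i\le v}\Big(\mu_i-\frac yN\Big)\ge\frac{s_v^2-h^2}{4L}-y(s_v-h)\ge\frac{s_v^2-h^2}{8L}.$$
So $A_3$ holds if $|\sum\zeta_i|+y\sum Z_i^2\le s_v^2/(8L)$ for every such $v$, where both sums run over $k+m<i\le v$. By the inequalities of Kolmogorov and Markov, this fails for some $s_v\in(r,2r]$ with probability at most a constant times $r^{-3}+y/r$. Summing over $r=2^jh$ gives
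$$P(A_3)\ge1-C_0/K,\tag{5.16}$$
where $C_0$ depends only on $L$, $\inf y_n$ and a bound for $NEZ_i^2$.

Part (i) now follows from (5.15), (5.16) and Proposition 5.1(ii).

For part (ii), fix $K\ge2C_0\vee2L$ and $\beta\in(0,1)$, and put $u=k-\lfloor\beta yN\rfloor$. For $u\le i\le k+m$, tilt $\xi_i^\flat$ exponentially with parameter
$$\vartheta_i=\big((1+\beta)y-s_i\big)_+.$$
By (5.1), the logarithm of the normalizing constant is $\vartheta_i^2/(2N)+O(e_i)$. The tilted mean is $\vartheta_i/N+O(e_i/y)$, and the tilted variance is $O(1/N)$.

Under the tilted measure, (3.4) and Kolmogorov's inequality show that all partial sums of $\xi_i^\flat-\vartheta_i/N$ are uniformly $o_P(y^2)$. Since $\vartheta_i+s_i-y\ge\beta y$, (5.11) gives
$$M_+-M_-\ge\beta^2y^2-o_P(y^2),\qquad\Sigma'_m\le o_P(y^2).$$
Thus the tilted probability of $A_1$ tends to one. By Chebyshev's inequality, the log-likelihood ratio under the tilted measure equals
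$$\sum_i\frac{\vartheta_i^2}{2N}+o_P(y^3)=\frac{(1+2\beta)^3}6\,y^3+o_P(y^3).$$
Therefore $\log P(A_1)\ge-(1+2\beta)^3y^3/6-o(y^3)$. Use (5.15) and (3.4), and let $\beta\downarrow0$. ∎

### 5.6. Proof of Proposition 2.1(i)

Write $x=x_n$. For a constant $b\ge1$, put
$$a=bx^{-2}n^{-1/3},\qquad w=x^{-1}n^{-2/3}.$$
For large $n$, let the $\varepsilon_i'$ be i.i.d. They take each of the values $a\pm1$ with probability $(1-w)/2$, and the value $-a(1-w)/w$ with probability $w$. They are centered, and their variance tends to one because $a^2/w=b^2x^{-3}\to0$. Their $p$th moments are bounded because $w(a/w)^p=b^pc_0^{-p-1}$.

Let $\varepsilon_i=\sigma_n\varepsilon_i'$, with $\sigma_n\to1$ chosen to give variance one. Then (A2) and (A3) hold. Rescale with $\sigma=\sigma_n$, so that $\zeta_i=\varepsilon_i'/\sqrt N$ and $N\sim n^{2/3}$.

Fix $K$ and $\eta$ so that Proposition 5.1 holds with $\epsilon=1/2$ and (5.16) gives $P(A_3)\ge1/2$. For large $n$ we have $y\ge1$ and $NEZ_i^2\le3$. So these choices do not depend on $b$ or $c_0$.

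The large indices are exactly those at which $\varepsilon_i'$ takes its third value. Hence
$$P(A_2)=(1-w)^{2m}\to\exp(-4^{4/3}K).$$
Furthermore, $\tilde Z_i=\mu_i+\alpha/N\pm N^{-1/2}$ with fair signs, where $\alpha=a\sqrt N\sim b/x^2$. On $A_2$, for $k-m<i\le k+m$,
$$Z_i^\flat=\Big(\xi_i^\flat-\frac\alpha N\Big)+\frac{s_i-(y-\alpha)}N.$$

The variables $\xi_i^\flat-\alpha/N$ generate admissible walks at level $y-\alpha$, with error at most $Cy^4/\sqrt N\le C'c_0^4$. For large $n$, the constant does not depend on $b$.

Define $A_1$ with these walks and this level. The derivation of (5.15) is unchanged. For small $c_0$, Proposition 5.1(ii) gives $P(A_1)\ge\pi(y-\alpha)/2$. By (2.2),
$$\pi(y-\alpha)/\pi(y)\to\exp(4^{2/3}b/2).$$
Consequently,
$$\liminf_{n\to\infty}\frac{P(A)}{\pi(y)}\ge\frac14\exp\big(4^{2/3}b/2-4^{4/3}K\big),$$
which exceeds $2$ when $b$ is large. ∎
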